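\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\newcommand{\net}{\mathcal{N}}
\newcommand{\MFF}{\mathcal{MFF}}
\newcommand{\MRF}{\mathcal{MRF}}
\newcommand{\Rev}{\mathit{Rev}}
\newcommand{\Tri}{\mathit{Tri}}
\newcommand{\RCN}{\mathit{RCN}}

\begin{document}
\title{Maximum Potential Flow: An Approximation Scheme for Switching and FACTS on Cacti, and Hardness of Approximation for FACTS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study how well the maximum load served by a Linear DC power network can be approximated when lines can be switched or adjusted by FACTS devices.
Lehmann, Grastien and Van Hentenryck proved that the FACTS problem is strongly NP-complete.
We show that, for every constant $c$, it is NP-hard to approximate within a factor $N^c$ on networks with $N$ nodes.
This holds for planar networks of maximum degree $3$ with one generator, one load, polynomially bounded data, and devices of any fixed positive adjustment range.
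With data in binary, the factor rises to $2^{N^c}$; if many generators and loads are allowed, this is true even for outerplanar networks of maximum degree $3$.
In contrast, we give a fully polynomial-time approximation scheme on cacti for switching, for FACTS, and for both together, which answers a question of the same authors.
The scheme extends to networks whose blocks have bounded cycle rank.
\end{abstract}

\section{Introduction}

An operator whose power network is damaged or overloaded wants to serve as much demand as the lines permit.
Power cannot be routed at will, since it spreads over all available paths according to their physical parameters.
One weak line can therefore limit the whole network.
Two remedies are to \emph{switch} lines off and to adjust their susceptance with \emph{Flexible Alternating Current Transmission System} (FACTS) devices.
In the Linear DC model these lead to the \emph{maximum switching flow} (MSF) and \emph{maximum FACTS flow} (MFF) problems.
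During a restoration such problems are solved again and again, so fast algorithms with a quality guarantee are of interest.

Lehmann, Grastien and Van Hentenryck~\cite{LGV15} proved that both problems are strongly NP-complete, and NP-complete on cacti.
For switching they extended the strong hardness to planar networks of maximum degree $3$.
They asked whether cacti admit a fully polynomial-time approximation scheme (FPTAS), and whether a constant factor is achievable on realistic networks, which are nearly planar and have small degree.
More is known about switching.
A variant with minimum demands is as hard to approximate as the longest path problem~\cite{LGV14}, and hardness persists on series-parallel networks with one generator and one load~\cite{Kocuk,GRWWW}.
On cacti there is a $2$-approximation, due to Grastien et al.~\cite{GRWWW}, and an exponential-time algorithm~\cite{Krueger}.
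For FACTS, Lehmann, Bent and Pan~\cite{LBP} give a mixed-integer program, a heuristic, and some cases that reduce to ordinary maximum flow.
To our knowledge, the factor $2$ is the best published guarantee for MSF on cacti, and no constant approximation factor has been ruled out for MFF, even on general networks.

This paper shows that MFF is very hard to approximate and that both problems are easy to approximate on cacti.
Section~\ref{sec:model} fixes the model.
In Section~\ref{sec:general} we strengthen the strong NP-completeness of MFF to NP-hardness of every polynomial approximation factor.
The networks used are planar, have maximum degree $3$, one generator, one load and polynomially bounded data, and their devices need only an arbitrarily small fixed range.
Section~\ref{sec:trees} gives an FPTAS for both problems on cacti, and more generally on networks with a bounded number of independent cycles in each block.
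It allows any number of generators and loads and respects all capacities exactly.
Section~\ref{sec:cacti} shows that, for FACTS, nothing of this survives in the larger class of outerplanar networks: with data in binary, even a factor $2^{N^c}$ on $N$ nodes is NP-hard there.
Our hardness results need large capacity ratios, and we will see that this is unavoidable.
The constructions are described in the main text and verified in the appendix.

\section{Problem Definition}
\label{sec:model}

We use the model of~\cite{LGV15}.
Since many of our edges are in series, we write it in terms of reactances, the inverses of susceptances.

\subsection{Network Model}

\begin{definition}
A \emph{network} $\net$ consists of a simple graph $(V,E)$, disjoint sets of \emph{generators} and \emph{loads} in $V$, and a set of \emph{switchable} edges.
Each edge $e$ has a \emph{capacity} $c_e>0$ and a \emph{reactance interval} $[r_e^-,r_e^+]$ with $r_e^->0$.
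The network has \emph{tolerance} $\gamma$ if $r_e^+\le(1+\gamma)r_e^-$ for all $e$.
\end{definition}

All data are rational, and $N:=|V|$.
An edge ``of reactance $r$'' has the interval $[r,r]$, that is, no FACTS device.
A \emph{block} is a bridge or a maximal $2$-connected subgraph.
The \emph{cycle rank} of a connected graph is its number of edges minus its number of nodes plus one.
Thus the blocks of a cactus have cycle rank at most $1$.

\subsection{Power Flow Equations}

A flow $f$ assigns numbers $f(a,b)=-f(b,a)$ to the edges $ab$.
The \emph{injection} at $a$ is $\sum_b f(a,b)$.

\begin{definition}
A \emph{state} consists of a flow $f$ and \emph{phase angles} $\theta:V\to\mathbb{R}$ that satisfy two laws.
\begin{enumerate}
\item \emph{Conservation:} the injection is nonnegative at generators, nonpositive at loads, and zero elsewhere.
\item \emph{Power law:} each edge $e=ab$ has $\theta(a)-\theta(b)=r_ef(a,b)$ for some $r_e\in[r_e^-,r_e^+]$, or it is switchable and has $f(a,b)=0$.
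\end{enumerate}
The \emph{value} of a state is the total injection at the generators.
A state is a \emph{feasible solution} if $|f(a,b)|\le c_{ab}$ for all edges.
\end{definition}

We call $\theta(a)-\theta(b)$ the \emph{drop} from $a$ to $b$.
Two observations will be used throughout.
First, positive multiples of states are states.
Second, flow only runs from higher to lower angles.
It therefore decomposes into paths from generators to loads, and no edge carries more than the value of the state.

\subsection{Reconfiguration Problems}

\begin{definition}
The \emph{maximum reconfigured flow} $\MRF(\net)$ is the largest value of a feasible solution.
The \emph{MSF problem} is the case in which all edges are switchable and all reactances are fixed.
The \emph{MFF problem} is the case in which no edge is switchable; we then write $\MFF(\net)$.
An \emph{$\alpha$-approximation} is a polynomial-time algorithm that returns a feasible solution of value at least $1/\alpha$ times the optimum.
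\end{definition}

Orient each edge $e$ arbitrarily, and let $f_e$ and $\Delta_e$ be its flow and drop.
The power law says that $e$ is in one of three \emph{modes}:
\[
\begin{array}{ll}
\text{\emph{forward}:}& f_e\ge0\text{ and } r_e^-f_e\le\Delta_e\le r_e^+f_e;\\
\text{\emph{backward}:}\quad& f_e\le0\text{ and } r_e^+f_e\le\Delta_e\le r_e^-f_e;\\
\text{\emph{off}:}& f_e=0\text{ (for switchable edges only).}
\end{array}
\]
Once the modes are fixed, the problem is a linear program (LP), as observed in~\cite{LBP}.
We use the following standard facts~\cite{Schrijver}.
LPs are solvable in polynomial time.
A feasible rational LP has a feasible point of polynomial bit size.
It has either an optimal point of polynomial bit size or a recession direction that improves the objective.
In particular, every network has an optimal solution of polynomial bit size.

\paragraph{Example:}
A \emph{probe} is an edge of reactance $1$ and capacity $1$.
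Take a generator $g$, a load $l$, edges $ga,gb,al$ of reactance $1$, an edge $bl$, and a probe $ab$.
The first four edges have capacity $U\ge7$.
If $bl$ has the interval $[1,2]$, this Wheatstone bridge can be balanced and the MFF is $2U$.
If $bl$ has reactance $2$, the probe carries an eleventh of the total flow and the MFF is $11$.

\section{General Complexity}
\label{sec:general}

In a solution of large value, a probe carries almost no flow and its ends have almost equal angles.
We use probes to impose a system of homogeneous constraints whose nonzero solutions are hard to find.
The difficulty is to obtain a discrete choice.
The choice networks of~\cite{LGV15} achieve this with a FACTS edge whose flow can run in either direction, and we borrow this idea.
There, however, refusing to choose only costs some local generation.
Here it will cost almost the whole flow of the network.
The mechanism is that a coefficient ranging over an interval yields an inequality between absolute values.
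The same mechanism underlies the hardness of detecting singular interval matrices~\cite{PR}.

We reduce from \emph{positive 1-in-3 satisfiability}, which is NP-complete~\cite[LO4]{GJ}.
An instance $\Phi$ is a set of $3$-element subsets of $\{1,\dots,n\}$, called clauses, that together cover all $n$ variables.
It is \emph{solvable} if some $\sigma\in\{-1,1\}^n$ has $\sum_{j\in S}\sigma_j=-1$ for every clause $S$.

\begin{theorem}
\label{thm:planar}
For every rational $\gamma\in(0,1]$ there is an integer $C$ with the following property.
From an instance $\Phi$ and an integer $U\ge1$, one can construct in polynomial time an MFF network $\net_{\Phi,U}$ such that:
\begin{enumerate}
\item it is planar, has maximum degree $3$, one generator, one load and tolerance $\gamma$, and all its capacities are $1$ or $U$;
\item its graph and reactance limits do not depend on $U$, and these limits are ratios of integers that are at most $CN$;
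\item $\MFF(\net_{\Phi,U})=U$ if $\Phi$ is solvable, and $\MFF(\net_{\Phi,U})\le CN$ otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
The network consists of parallel columns between the generator and the load, tied together by probes.
The layout is inspired by the correspondence between planar electrical networks and rectangle tilings~\cite{BSST}.
Flows carry information down the columns and drops carry it along the rows, so the two can cross in the plane.

Let $K$ be a large integer that depends only on $\gamma$.
A \emph{flexible} edge of \emph{nominal} reactance $r$ has the interval $[(1-\gamma/3)r,(1+\gamma/3)r]$.
All edges other than probes have capacity $U$.

\emph{Tests.}
A test is a small network with an entry $s$ and an exit $s'$.
It occupies one or more consecutive \emph{rows}, each labelled by a pair $(\alpha,j)$.
\begin{itemize}
\item The \emph{range test} of variable $j$ is an edge $ss'$ with the interval $[1-\frac1{2K},1+\frac1{2K}]$.
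It has one row, labelled $(1,j)$.
\item The \emph{clause test} of $\{j_1,j_2,j_3\}$ is an edge $ss'$ of reactance $3-\frac1{2K}$.
It has three rows, labelled $(1,j_1)$, $(1,j_2)$, $(1,j_3)$.
\item The \emph{choice test} of variable $j$ has two rows, labelled $(1,j)$ and $(3,j)$ in this order.
It has inner nodes $a,m,b,c,d$, a flexible edge $cd$ of nominal reactance $1$, and the following edges.
\end{itemize}
\[
\renewcommand{\arraystretch}{1.4}
\setlength{\arraycolsep}{5pt}
\begin{array}{c|ccccccc}
\text{edge}&sa&am&mb&ac&bd&bc&ds'\\\hline
\text{reactance}&\frac12&1&1&2&1&[\frac{4K}{K+1},\frac{4K}{K-1}]&2-\frac1{2K^2}
\end{array}
\]
\emph{Column $0$} is the chain of all tests, with each exit identified with the next entry.
Number its rows $1,\dots,R$ from the top, so that row $i$ lies between \emph{levels} $i-1$ and $i$.
The entries, the exits and the nodes $m$ are called \emph{taps}.
The entry of a test is at the level above its first row, the exit is at the level below its last row, and $m$ is at the level between the two rows of its test.

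\emph{Variable columns.}
For $1\le j\le n$, \emph{column $j$} is the path
\[
v_{0,j},\,v'_{0,j},\,v_{1,j},\,v'_{1,j},\,\dots,\,v_{R,j},\,v'_{R,j}.
\]
Each edge $v_{i,j}v'_{i,j}$ has reactance $\frac12$.
If row $i$ has the label $(\alpha,j')$, the edge $v'_{i-1,j}v_{i,j}$ has reactance $\alpha-\frac12$ when $j=j'$.
Otherwise it is flexible with this nominal reactance.

\emph{Connections.}
Probes join $v'_{i,j}$ to $v_{i,j+1}$ for all $i$ and all $j<n$, and they join each tap at level $i$ to $v_{i,1}$.
We add the paths $g,g_0,\dots,g_n$ and $l,l_0,\dots,l_n$ with edges of reactance $1$, where $g$ is the generator and $l$ the load.
For $0\le j\le n$, flexible \emph{feed edges} of nominal reactance $Kn^2$ join $g_j$ to the top of column $j$ and $l_j$ to its bottom.

In the intended solutions, column $0$ carries $2Ku$ for some $u>0$, column $j$ carries $w_j=2Ku+t_j$, and a row labelled $(\alpha,j)$ has drop $\alpha w_j$.
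The range test then enforces $|t_j|\le u$, the choice test enforces $|t_j|\ge u$, and the clause test enforces $t_{j_1}+t_{j_2}+t_{j_3}=-u$.
The appendix proves this with the necessary error bounds.
\qed
\end{proof}

\begin{corollary}
\label{cor:planar}
Fix $\gamma$, an integer $c\ge1$ and $\varepsilon\in(0,1)$, and assume $\mathrm{P}\ne\mathrm{NP}$.
On networks as in part~1 of Theorem~\ref{thm:planar}, MFF has no $2^{N^c}$-approximation.
It has no $N^c$-approximation and no $U^{1-\varepsilon}$-approximation even if all numerators and denominators in the input are polynomially bounded in $N$.
\end{corollary}

\begin{proof}
Take $U=2CN\cdot2^{N^c}$, $U=2CN^{c+1}$ and $U=(2CN)^{\lceil1/\varepsilon\rceil}$, respectively.
The approximation returns a value above $CN$ exactly when $\Phi$ is solvable.
\qed
\end{proof}

The exponent of $U$ is optimal.
On these networks the optimum is at most $3U$.
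If it is positive, sending one unit from the generator to the load is feasible for any choice of reactances, which gives a $3U$-approximation.

\section{Beyond Trees}
\label{sec:trees}

On cacti, probes lose their power.
The part of a network below a cut node interacts with the rest through a single number, the flow that it exports.
A small \emph{relative} error in this number can be repaired by scaling that part.
We therefore summarize the part by a short list of export intervals and achievable values.
What remains is to combine these lists within a block.

Call a closed bounded interval \emph{one-signed} if it equals $\{0\}$ or does not contain $0$.
For such an interval $I$ and $\omega\ge1$, let $I^\omega:=\{\lambda y\mid y\in I,\ 1/\omega\le\lambda\le\omega\}$.

\begin{definition}[selection problem]
We are given a connected graph $H$ whose edges carry the same data as in a network.
Each node has a \emph{menu}: a list of pairs $(I,\pi)$, where $I$ is a one-signed rational interval and $\pi$ a rational \emph{profit}.
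A \emph{plan} selects a mode for each edge and a pair $(I_v,\pi_v)$ for each node $v$.
Its profit is $\sum_v\pi_v$.
The plan is \emph{$\omega$-feasible} if there are flows and angles that obey its modes, have $|f_e|\le\omega c_e$ for all $e$, and have an injection in $I_v^\omega$ at every $v$.
\end{definition}

We say that $H$ \emph{consists of $\tau$ threads} if it is the edge-disjoint union of $\tau$ paths whose inner nodes have degree $2$ in $H$.

\begin{lemma}
\label{lem:select}
Let a selection problem of bit size $\ell$ be given on a graph that consists of $\tau$ given threads, and let $1/\eta$ be a positive integer.
In time $(\ell/\eta)^{O(\tau)}$ one can either find a $(1+\eta)$-feasible plan that is at least as profitable as every $1$-feasible plan, or correctly report that no $1$-feasible plan exists.
\end{lemma}

The algorithm walks along each thread and keeps one partial plan for each rounded description, as in the classical trimming technique~\cite{IK,Woeginger}.
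Rounding alone does not suffice, since the drops around a cycle must add up to exactly zero and since small errors can overload weak edges.
The main step is to find a description whose rounding errors can always be repaired exactly.

Let $v_0,v_1,\dots$ be the nodes of a thread, and orient its edges as $e_i=(v_i,v_{i+1})$.
An \emph{$m$-plan} $P$ selects modes for $e_0,\dots,e_m$ and pairs for $v_1,\dots,v_m$.
A vector $f=(f_0,\dots,f_m)$ \emph{fits $P$ within $\omega$} if each $f_i$ obeys the sign condition of its mode, $|f_i|\le\omega c_{e_i}$, and $f_i-f_{i-1}\in I_{v_i}^\omega$ for $i\ge1$.
Let $(a_i^P,b_i^P)$ be $(r_{e_i}^-,r_{e_i}^+)$, $(r_{e_i}^+,r_{e_i}^-)$ or $(0,0)$ according to whether $e_i$ is forward, backward or off.
The set of possible drops from $v_0$ to $v_{m+1}$ is
\[
\mathcal{D}(P,f)=
\begin{cases}
\mathbb{R}&\text{if $P$ has an off edge,}\\
\bigl[\sum_i a_i^Pf_i,\ \sum_i b_i^Pf_i\bigr]&\text{otherwise.}
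\end{cases}
\]
For $m\ge1$ put
\[
A_i:=\sum_{j=1}^{i}|f_j-f_{j-1}|,\qquad
Z_i:=\sum_{j=i+1}^{m}|f_j-f_{j-1}|,\qquad
d_i:=\min\{A_i,|f_i|,Z_i\}.
\]
The number $d_i$ measures the room for changing $f_i$ while $f_0$ and $f_m$ stay fixed.
A \emph{split} of $f$ is a pair $0\le p<q\le m$ such that $d_i=A_i$ for $i\le p$, $d_i=|f_i|$ for $p<i<q$, and $d_i=Z_i$ for $i\ge q$.
In these three ranges, let $y_i(f)$ be $f_i-f_0$, $f_i$ and $f_i-f_m$, respectively.

A \emph{$\delta$-cell} is $\{0\}$ or an interval $\pm[(1+\delta)^z,(1+\delta)^{z+1}]$ with $z\in\mathbb{Z}$.
Any two numbers $x,x'$ in a common $\delta$-cell satisfy $|x-x'|\le\delta|x'|$.

\begin{definition}[signature]
A \emph{signature} of $(P,f)$ consists of a split of $f$, a bit telling whether $P$ has an off edge, and five $\delta$-cells that contain, respectively,
\[
f_0,\qquad f_m,\qquad f_m-f_0,\qquad \sum_i a_i^Py_i(f),\qquad \sum_i b_i^Py_i(f).
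\]
\end{definition}

\begin{lemma}
\label{lem:exchange}
Let $m\ge1$ and $0<\delta<\frac13$.
Let $f$ and $g$ fit the $m$-plans $P$ and $Q$, respectively, within $\omega$.
\begin{enumerate}
\item $(P,f)$ has at least one signature.
\item If $(P,f)$ and $(Q,g)$ share a signature and $D\in\mathcal{D}(P,f)$, then some $h$ fits $Q$ within $\omega/(1-3\delta)$ and has $h_0=f_0$, $h_m=f_m$ and $D\in\mathcal{D}(Q,h)$.
\end{enumerate}
\end{lemma}

So $Q$ can replace $P$ without any change in the rest of the network.
This gives Lemma~\ref{lem:select}, and from it the approximation scheme.

\begin{theorem}
\label{thm:fptas}
Let $\net$ be a network of bit size $\ell$ in which every block has cycle rank at most $k$, where $k\ge1$, and let $\varepsilon\in(0,1)$.
A feasible solution of value at least $(1-\varepsilon)\MRF(\net)$ can be computed in time $(\ell/\varepsilon)^{O(k)}$.
In particular, MSF and MFF each have an FPTAS on cacti.
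\end{theorem}

\begin{proof}
We may assume that $\net$ is connected and has an edge.
Root it at any node, and let the \emph{top} of a block be its node closest to the root.
Replace every node $v$ by a path $v^0,\dots,v^{d+1}$, where $d\ge0$ is the number of blocks with top $v$.
The nodes $v^1,\dots,v^d$ become the tops of these blocks.
The node $v^0$ replaces $v$ in its remaining block, if there is one, and is the top of the new path.
The \emph{leaf} $v^{d+1}$ inherits the role of generator or load.
New edges have reactance $1$ and capacity $\sum_ec_e$ and are not switchable.
They are bridges that can carry any flow needed, so the feasible flows on the old edges and their values do not change.

Call the old blocks and the new paths \emph{pieces}.
Every node is now a leaf or the top of exactly one piece, and in the latter case the other nodes of that piece are its \emph{children}.
This defines a rooted tree of height at most $2N$, where $N$ counts the original nodes.
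The \emph{export} of a leaf is its injection.
The export of any other node is the net flow that reaches it from the piece of which it is the top.

Set $\eta:=1/\lceil14N/\varepsilon\rceil$.
Choose $B_0$, polynomial in $\ell$, such that in some optimal solution every nonzero export has absolute value in $[2^{-B_0},2^{B_0}]$.
Let $\mathcal{C}$ consist of $\{0\}$ and the $\eta$-cells that meet $\pm[2^{-B_0},2^{B_0}]$.
We compute menus from the leaves upwards.
\begin{itemize}
\item A generator gets $(I,\max I)$ for each nonnegative $I\in\mathcal{C}$.
A load gets $(I,0)$ for each nonpositive $I\in\mathcal{C}$.
Any other leaf gets only $(\{0\},0)$.
\item Let $v$ be the top of a piece $H$.
For each $I\in\mathcal{C}$, apply Lemma~\ref{lem:select} to $H$, with the single pair $(-I,0)$ at $v$ and the computed menus at the children.
If a plan of profit $\pi$ is returned, store it and put $(I,\pi)$ on the menu of $v$.
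\end{itemize}
Starting from the root's pair with $I=\{0\}$, the stored plans assign a mode to every edge.
We return an optimal solution of the LP for these modes, with the true capacities.
The appendix bounds its value and the running time.
\qed
\end{proof}

\section{Beyond Cacti}
\label{sec:cacti}

Every cactus is outerplanar, so outerplanar networks are the natural next class.
We show that MFF is already inapproximable there.

The reduction uses small networks with an entry and an exit.
We write $x$ for the flow that comes in at the entry, $y$ for the flow that leaves at the exit, and $D$ for the drop from entry to exit.
A state is \emph{ideal} if no probe carries flow.
Fix a rational $\gamma\in(0,1]$, and put $\kappa^-:=\frac13$ and $\kappa^+:=\frac{1+\gamma}{3+\gamma}$.

\begin{definition}[ratio-choice network, RCN]
The \emph{reverser} $\Rev^+(\mu)$ is a path $s,u,t,v,s'$ from entry to exit, with reactances $1+|\mu|+\mu$, $1$, $1$ and $1+|\mu|$, together with a probe $uv$.
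The node $t$ is a load.
In $\Rev^-(\mu)$ it is a generator instead.

The network $\Tri$ is a triangle with entry $u$, exit $v$ and a generator $t$.
The edges $ut$ and $tv$ have reactance $1$, and $uv$ has the interval $[1,1+\gamma]$.

For an integer $\rho\ge2$, the network $\RCN_\rho$ is the chain
\[
\Rev^+(1+\kappa^-),\quad\Tri,\quad\Rev^+(1-\kappa^+),\quad\Rev^-(0),
\]
together with a \emph{chord} of reactance $\rho-1$ from its entry to its exit.
\end{definition}

\begin{lemma}
\label{lem:rcn}
Let $\beta:=(\rho-1)/(\rho+1)$.
\begin{enumerate}
\item The triples $(x,y,D)$ of ideal states of $\Rev^\pm(\mu)$ are exactly those with $\pm x\ge0$, $y=-x$ and $D=\mu x$.
\item Every ideal state of $\RCN_\rho$ has $D\le\beta(x+y)$.
\item Equality is attainable exactly for $x\ge0$ and $y\in\{\rho x,x/\rho\}$.
If it holds with $x=0$, all flows in $\RCN_\rho$ vanish.
\end{enumerate}
\end{lemma}

\begin{theorem}
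\label{thm:outer}
Fix a rational $\gamma\in(0,1]$ and an integer $c\ge1$.
Unless $\mathrm{P}=\mathrm{NP}$, MFF has no $2^{N^c}$-approximation on outerplanar networks of maximum degree $3$ and tolerance $\gamma$, with data in binary and any number of generators and loads.
\end{theorem}

\begin{proof}
We turn a 1-in-3 instance $\Phi$ into an instance of Product Partition (cf.~\cite{Ng}).
Assign the first $|\Phi|$ primes to the clauses.
For $1\le j\le n$ let $\rho_j$ be the product of the primes of the clauses containing $j$, and let $\rho_0$ be the product of all these primes.
For signs $\sigma_0,\dots,\sigma_n$, the equation $\prod_{j=0}^n\rho_j^{\sigma_j}=1$ says that $\sigma_0+\sum_{j\in S}\sigma_j=0$ for every clause $S$.
Since all signs may be flipped together, such signs exist if and only if $\Phi$ is solvable.

Let $\beta_j:=(\rho_j-1)/(\rho_j+1)$, with indices modulo $n+1$.
Chain together, for $j=0,\dots,n$, the three networks
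\[
\RCN_{\rho_j},\qquad\Rev^+(-\beta_j-\beta_{j+1}),\qquad\Rev^-(0),
\]
and close the chain into a ring.
All edges other than probes get capacity $U$.
The appendix shows that there is a polynomial $\varphi$, independent of $U$, such that the MFF is at least $U$ if $\Phi$ is solvable and at most $2^{\varphi(N)}$ otherwise.
Taking $U=2^{\varphi(N)+N^c+1}$ proves the theorem.
\qed
\end{proof}

As the cycle rank of any network is less than its bit size, it also follows that the running time in Theorem~\ref{thm:fptas} cannot be made polynomial in $k$ unless $\mathrm{P}=\mathrm{NP}$.

\section{Conclusion}

Switching and FACTS flows have an FPTAS on cacti, and whenever the blocks of the network have bounded cycle rank.
For FACTS, the other usual restrictions do not help unless $\mathrm{P}=\mathrm{NP}$.
Planarity, degree $3$, a single generator and load, polynomially bounded data and weak devices together still do not permit any polynomial approximation factor.

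Several questions remain.
Our hardness proofs do not apply to switching, because probes could simply be switched off.
The outerplanar reduction needs exponentially large numbers, and we do not determine what happens there with small ones.
We also leave aside the question in~\cite{LGV15} about $n$-level tree networks.
Finally, the scheme has a large polynomial running time, and a practical version would be of interest.

\newpage
\appendix
\section{Proofs}

\subsubsection{Proof of Theorem~\ref{thm:planar}:}
Draw the columns $0,\dots,n$ from left to right, with the path $a,m,b,d$ of each choice test on its right side.
Draw the probes between neighbouring columns, and the paths through $g$ and $l$ above and below.
This drawing is planar.
A node incident to a probe has exactly two other edges, and every other node has at most three edges.
Flexible edges have tolerance $\gamma$ because $(3+\gamma)/(3-\gamma)\le1+\gamma$, and so do the other edges when $K$ is large.
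We have $R\ge3n$ and $N\ge2nR$, which gives part~2.
The only edge at $g$ has capacity $U$, so the MFF is at most $U$.

\medskip\noindent
\textbf{Case 1:} $\Phi$ has a solution $\sigma$.
Put $w_0:=2Ku$, $t_j:=\sigma_ju$ and $w_j:=w_0+t_j$, where $u>0$ is chosen so that $\sum_{j=0}^nw_j=U$.
Send $w_j$ down column $j$ and nothing over the probes.
Let $T_0:=0$, and $T_i:=T_{i-1}-\alpha w_j$ if row $i$ has the label $(\alpha,j)$.
Give a tap at level $i$ the angle $T_i$, and set
\[
\theta(v_{i,j}):=T_i-\tfrac12(w_1+\dots+w_{j-1}),\qquad
\theta(v'_{i,j}):=\theta(v_{i,j})-\tfrac12w_j.
\]
Then every probe has drop zero, and the edges $v_{i,j}v'_{i,j}$ obey the power law.
In this case all constants hidden by $O(\cdot)$ are absolute.

In a row labelled $(\alpha,j')$, the edge $v'_{i-1,j}v_{i,j}$ needs the reactance $\alpha w_{j'}/w_j-\frac12$.
This is $\alpha-\frac12$ for $j=j'$, and $(\alpha-\frac12)(1+O(1/K))$ otherwise.
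A range test needs the reactance $w_j/w_0=1\pm\frac1{2K}$.
A clause test needs $(6Ku-u)/w_0=3-\frac1{2K}$.

In the choice test of $j$, write $t=t_j$ and use the flows
\begin{gather*}
f(a,m)=f(m,b)=Ku+t,\qquad f(a,c)=Ku-t,\qquad f(b,c)=-t-u/K,\\
f(b,d)=Ku+2t+u/K,\qquad f(c,d)=Ku-2t-u/K.
\end{gather*}
These satisfy conservation.
The edges of fixed reactance form a spanning tree of the test and so determine its angles.
The drop from $s$ to $m$ is $Ku+(Ku+t)=w_j$.
The drop from $m$ to $s'$ is
\[
(Ku+t)+(Ku+2t+u/K)+(4Ku-u/K)=3w_j.
\]
Both agree with the angles of the taps.
The drop from $b$ to $c$ is $2(Ku-t)-2(Ku+t)=-4t$, so $bc$ needs the reactance $4K/(K+\sigma_j)$, which is allowed.
The drop from $c$ to $d$ is $Ku+6t+u/K$, so $cd$ needs the reactance $1+O(1/K)$.

Finally set $\theta(g_0):=Kn^2w_0$ and $\theta(l_0):=T_R-Kn^2w_0$.
The flows determine the other angles on the two outer paths.
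Along each of these paths, and along levels $0$ and $R$, the angles vary by $O(n^2w_0)$.
Each feed edge therefore has drop $Kn^2w_0+O(n^2w_0)$ and needs the reactance $Kn^2(1+O(1/K))$.

Choose $K$ so large that all the factors $1+O(1/K)$ lie in $[1-\gamma/3,1+\gamma/3]$.
We have then built a state of value $U$.
No edge carries more than $U$ and the probes carry nothing, so it is feasible.

\medskip\noindent
\textbf{Case 2:} $\Phi$ is not solvable.
Take any feasible solution.
Let $w_j$ be the flow from $g_j$ into column $j$, so that the value is $\sum_{j=0}^nw_j$.
Put $u:=w_0/(2K)$ and $t_j:=w_j-w_0$.
Hidden constants may now depend on $K$, but not on $\Phi$ or $U$.
We write $X\approx Y$ for $|X-Y|=O(R)$.

The flow and the drop of a probe are at most $1$ in absolute value, and each column meets at most $2R+2$ probes.
Hence every edge of column $j\ge1$ carries a downward flow $\approx w_j$.
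Likewise, the edges $ss'$, $sa$ and $ds'$ of the tests carry $\approx w_0$.

Let $H_{i,j}:=\theta(v_{i-1,j})-\theta(v_{i,j})$.
For $j<n$ we have
\[
\theta(v_{i,j+1})=\theta(v_{i,j})-\tfrac12f(v_{i,j},v'_{i,j})-f(v'_{i,j},v_{i,j+1}).
\]
The flows $f(v_{i,j},v'_{i,j})$ at consecutive levels differ by at most $2$, so $|H_{i,j+1}-H_{i,j}|\le3$.
If row $i$ has the label $(\alpha,j)$, the fixed reactances in column $j$ give $H_{i,j}\approx\alpha w_j$.
As $n\le R$, it follows that $H_{i,1}\approx\alpha w_j$.
The angle of a tap at level $i$ is within $1$ of $\theta(v_{i,1})$.
So the drop between two consecutive taps is $\approx\sum\alpha w_j$, summed over the labels of the at most three rows between them.

For the range tests and the clause tests, this gives
\begin{equation}
\label{eq:tests}
|t_j|\le|u|+O(R)\quad\text{for all }j,\qquad
\sum_{j\in S}t_j\approx-u\quad\text{for all }S\in\Phi.
\end{equation}
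In the choice test of $j$, let $p:=f(a,m)$ and $q:=f(b,d)$.
Then $f(m,b)\approx p$ and $f(a,c)\approx2Ku-p$.
The two rows give
\[
Ku+p\approx2Ku+t_j,\qquad p+q+4Ku-u/K\approx6Ku+3t_j.
\]
Thus $p\approx Ku+t_j$ and $q\approx Ku+2t_j+u/K$.
The flow $z$ and the drop $\Delta$ from $b$ to $c$ satisfy
\[
z\approx p-q\approx-t_j-u/K,\qquad\Delta\approx2(2Ku-p)-2p\approx-4t_j.
\]
The inverse reactance of $bc$ is within $\frac1{4K}$ of $\frac14$, so $|z-\Delta/4|\le|\Delta|/(4K)$.
Substituting and multiplying by $K$ yields $|u|\le|t_j|+O(R)$.

Together with (\ref{eq:tests}), this shows that $t_j\approx\sigma_ju$ for some signs $\sigma_j$.
Hence $(1+\sum_{j\in S}\sigma_j)u\approx0$ for every clause $S$.
Since $\Phi$ is not solvable, the integer in parentheses is nonzero for some $S$.
Therefore $|u|=O(R)$, every $|w_j|$ is $O(R)$, and the value is $O(nR)=O(N)$.
\qed

\subsubsection{Proof of Lemma~\ref{lem:exchange}:}
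From index $i-1$ to $i$, each of $A_i$, $|f_i|$ and $Z_i$ changes by at most $|f_i-f_{i-1}|$.
Hence
\begin{equation}
\label{eq:slack}
d_0=d_m=0,\qquad0\le d_i\le|f_i|,\qquad|d_i-d_{i-1}|\le|f_i-f_{i-1}|.
\end{equation}
So $A_i-d_i$ is nondecreasing, $Z_i-d_i$ is nonincreasing, and both are nonnegative.
Let $p$ be the largest index below $m$ with $d_p=A_p$, and let $q$ be the smallest index above $p$ with $d_q=Z_q$.
Then $(p,q)$ is a split, which proves part~1.

For part~2, let $(p,q)$ be the common split; it fixes the linear forms $y_i$.
From now on $A_i$, $Z_i$ and $d_i$ refer to $g$.
By the definition of a split and the triangle inequality, $|y_i(g)|\le d_i$ for all $i$.

\emph{Matching the end flows.}
Set $\psi(0):=0$, $\psi(g_0):=f_0-g_0$ and $\psi(g_m):=f_m-g_m$.
The first three cells of the signature give
\[
|f_0-g_0|\le\delta|g_0|,\quad|f_m-g_m|\le\delta|g_m|,\quad|(f_m-g_m)-(f_0-g_0)|\le\delta|g_m-g_0|.
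\]
Thus $\psi$ is well defined and $\delta$-Lipschitz on $\{0,g_0,g_m\}$.
Extend it to a $\delta$-Lipschitz function on $\mathbb{R}$, linear between these points and constant outside them.
Let $g'_i:=g_i+\psi(g_i)$.
Then $g'_0=f_0$, $g'_m=f_m$ and
\begin{equation}
\label{eq:y}
|y_i(g')-y_i(g)|\le\delta|y_i(g)|\le\delta d_i.
\end{equation}
For $|t|\le2\delta$, define $h_i:=g'_i+td_i$.
By (\ref{eq:slack}) for $g$, we have $h_0=f_0$, $h_m=f_m$ and
\[
|h_i-g_i|\le3\delta|g_i|,\qquad|(h_i-h_{i-1})-(g_i-g_{i-1})|\le3\delta|g_i-g_{i-1}|.
\]
Every flow and every injection is thus multiplied by a factor in $[1-3\delta,1+3\delta]$.
Hence $h$ fits $Q$ within $\omega/(1-3\delta)$.
If the plans have off edges, $t=0$ finishes the proof.

\emph{Matching the drop.}
Suppose that neither plan has an off edge.
For some $\lambda\in[0,1]$ we have $D=\sum_ir_if_i$, where $r_i:=(1-\lambda)a_i^P+\lambda b_i^P$.
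Put $r'_i:=(1-\lambda)a_i^Q+\lambda b_i^Q$ and $W:=\sum_ir'_id_i$.

We claim that $r_if_0=r'_if_0$ for $i\le p$.
This is clear if $f_0=0$.
Otherwise $f_0$ and $g_0$ are nonzero and have the same sign.
The split gives $|f_i-f_0|\le|f_i|$ and $|g_i-g_0|\le|g_i|$, so $f_i$ and $g_i$ are nonzero with this sign as well.
Then $e_i$ has the same mode in $P$ and $Q$, and $r_i=r'_i$.
In the same way, $r_if_m=r'_if_m$ for $i\ge q$.
Consequently
\[
D-\sum_ir'_ig'_i=\sum_ir_iy_i(f)-\sum_ir'_iy_i(g').
\]
The last two cells of the signature give
\[
\Bigl|\sum_ir_iy_i(f)-\sum_ir'_iy_i(g)\Bigr|
\le\delta(1-\lambda)\Bigl|\sum_ia_i^Qy_i(g)\Bigr|+\delta\lambda\Bigl|\sum_ib_i^Qy_i(g)\Bigr|
\le\delta W.
\]
With (\ref{eq:y}) we obtain $|D-\sum_ir'_ig'_i|\le2\delta W$.
So some $t$ with $|t|\le2\delta$ has $tW=D-\sum_ir'_ig'_i$.
For this $t$ we get $D=\sum_ir'_ih_i\in\mathcal{D}(Q,h)$.
\qed

\subsubsection{Proof of Lemma~\ref{lem:select}:}
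Let $H$ have $M$ edges.
Put $\delta:=\eta/(6M)$ and $\omega_m:=(1-3\delta)^{-m}$.
For $m\le M$ we have $\omega_m\le1/(1-\eta/2)\le1+\eta$.

\emph{Range of the cells.}
Take any plan.
Consider the linear system for its feasibility, where each edge and each node may have its own factor from $\{\omega_0,\dots,\omega_M\}$.
The bit size of all these systems is bounded by one polynomial in $\ell$ and $1/\eta$.
So there is a polynomially bounded $B$, computable in advance, with the following property.
Each such system that is feasible has a solution in which, for every thread, every $m$ and every split, each of the five numbers in the signature is zero or has absolute value in $[2^{-B},2^B]$.
Call such a solution \emph{small}.
We only consider signatures whose cells are $\{0\}$ or meet $\pm[2^{-B},2^B]$.
For each $m$ there are $O(M^2(B/\delta)^5)$ of them, and their endpoints have polynomial bit size.

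\emph{Algorithm.}
For each thread we build lists $\mathcal{L}_m$ of $m$-plans.
The list $\mathcal{L}_0$ contains all $0$-plans.
For $m\ge1$, a \emph{candidate} is a member of $\mathcal{L}_{m-1}$ extended by a pair for $v_m$ and a mode for $e_m$.
For each signature, consider the candidates $Q$ for which some $g$ fits $Q$ within $\omega_{m-1}$ and $(Q,g)$ has this signature.
If there are any, put a most profitable one into $\mathcal{L}_m$.
The condition is an LP: since $Q$ fixes the signs of all $g_i$ and all $g_i-g_{i-1}$, the quantities $A_i$, $|g_i|$ and $Z_i$ are linear in $g$.

Then try all combinations of one member of the last list of each thread and one pair for each of the at most $2\tau$ ends of threads.
Test each resulting plan for $(1+\eta)$-feasibility by an LP.
Return a most profitable plan that passes, and report infeasibility if none does.
The total time is $(\ell/\eta)^{O(\tau)}$.

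\emph{Correctness.}
Start from any $1$-feasible plan.
We modify it thread by thread, and within a thread for $m=1,2,\dots$, without lowering its profit.
Before step $m$ the following holds.
\begin{itemize}
\item On each finished thread, the plan belongs to the last list.
On the current thread, its restriction to an $(m-1)$-plan belongs to $\mathcal{L}_{m-1}$.
\item The plan has a solution with factor $\omega_M$ on the edges and inner nodes of finished threads, $\omega_{m-1}$ on those of the current thread, and $1$ elsewhere.
\end{itemize}
Choose such a solution that is small.
Let $P$ be the restriction of the plan to an $m$-plan, let $f$ be its flows, and let $D$ be the drop from $v_0$ to $v_{m+1}$.
Then $P$ is a candidate, and $(P,f)$ has one of the signatures considered.
So $\mathcal{L}_m$ contains a plan $Q$ for this signature that is at least as profitable as $P$.

Replace $P$ by $Q$, and $f$ by the vector $h$ of Lemma~\ref{lem:exchange}.
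Since $D\in\mathcal{D}(Q,h)$, we can choose new angles at $v_1,\dots,v_m$ and keep all other angles.
Since $h_0=f_0$ and $h_m=f_m$, all other injections stay the same.
The factor on the current thread becomes $\omega_m$, so the invariant is preserved.
The final plan is $(1+\eta)$-feasible and is among the combinations tried.
\qed

\subsubsection{Proof of Theorem~\ref{thm:fptas}:}
A path consists of one thread and a cycle of two.
In a block of cycle rank $k'\ge2$, suppressing the nodes of degree $2$ leaves a loopless multigraph with $\nu$ nodes and $\tau$ edges.
Here $\tau-\nu+1=k'$ and $3\nu\le2\tau$, so $\tau\le3k'-3$.
Thus every piece consists of at most $3k$ threads.
Every menu has $O(B_0/\eta)$ pairs, and every profit is a sum of at most $N$ endpoints of cells in $\mathcal{C}$.
We therefore call Lemma~\ref{lem:select} polynomially often, on inputs of size polynomial in $\ell/\varepsilon$.
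This gives the running time.

A \emph{state below $v$} consists of flows and angles on $v$ and its descendants that obey the power law, and obey conservation at all nodes except $v$.
For a leaf it is just an injection of the permitted sign.
Its value is the total injection at the generators among these nodes.
Let $\Lambda_v:=(1+\eta)^{3\,\mathrm{ht}(v)+1}$, where $\mathrm{ht}(v)$ is the height of $v$ in the tree.
Fix an optimal solution whose exports all lie in cells of $\mathcal{C}$.
We prove two claims by induction on the height.
\begin{enumerate}
\item[(a)] Let $I\in\mathcal{C}$ contain the export of $v$ in the optimal solution.
Then the menu of $v$ has a pair $(I,\pi)$ in which $\pi$ is at least the value of that solution below $v$.
\item[(b)] Let $(I,\pi)$ be on the menu of $v$, and let $x\in I$.
Then some state below $v$ obeys the modes stored for this pair, has export exactly $x$, has value at least $\pi/\Lambda_v$, and has $|f_e|\le\Lambda_vc_e$ on all edges.
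\end{enumerate}
Both claims hold at leaves.
Let $v$ be the top of a piece $H$.
By conservation, the injection of a child within $H$ equals its export, and the injection of $v$ within $H$ is minus its export.

For (a), combine the optimal modes on $H$ with the pairs that (a) provides at the children.
This is a $1$-feasible plan whose profit is at least the value of the optimal solution below $v$.
Lemma~\ref{lem:select} returns a plan that is no less profitable.

For (b), take flows and angles on $H$ that show the stored plan to be $(1+\eta)$-feasible.
The injection at a child $w$ is $\lambda_wy_w$, with $y_w\in I_w$ and $(1+\eta)^{-1}\le\lambda_w\le1+\eta$.
Take the state below $w$ with export $y_w$ given by (b), scale it by $\lambda_w$, and shift its angles so that they agree with $H$ at $w$.
This gives a state below $v$ with an export $x'\in I^{1+\eta}$.
Scaling it by a factor between $(1+\eta)^{-2}$ and $(1+\eta)^2$ makes the export equal to $x$.
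In total, values fall and flows grow by a further factor of at most $(1+\eta)^3$.
This proves (b).

The root has export $0$ in the optimal solution, and its factor $\Lambda$ is at most $(1+\eta)^{7N}$.
By (a) and (b), the selected modes admit a state of value at least $\MRF(\net)/\Lambda$ that exceeds no capacity by more than a factor $\Lambda$.
Dividing it by $\Lambda$ gives a feasible solution with the same modes and with value at least
\[
(1+\eta)^{-14N}\MRF(\net)\ge(1-14N\eta)\MRF(\net)\ge(1-\varepsilon)\MRF(\net).
\]
The final LP finds a solution that is at least as good.
\qed

\subsubsection{Proof of Lemma~\ref{lem:rcn}:}
In an ideal state of a reverser, $ut$ carries $x$, $tv$ carries $y$, and $\theta(u)=\theta(v)$.
Hence $y=-x$, and $D=(1+|\mu|+\mu)x-(1+|\mu|)x=\mu x$.
The injection at $t$ is $-2x$, which gives the sign condition.
Conversely, for every $x$ of the right sign these flows define an ideal state.

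In $\Tri$, let $uv$ have reactance $r$ and flow $z$.
The power law reads $D=rz=(x-z)+(y-z)$.
So $D=\kappa(x+y)$, where $\kappa=r/(r+2)$ can be any number in $[\kappa^-,\kappa^+]$.
The only other condition is $y\ge x$, which comes from the generator.

By part~1, the flows at the five consecutive entries and exits of the chain in $\RCN_\rho$ are $X,-X,Y,-Y,Y$ with $X,Y\ge0$.
All such $X,Y$ and all $\kappa\in[\kappa^-,\kappa^+]$ are possible.
The drop along the chain is
\[
D=(1+\kappa^-)X+\kappa(Y-X)+(1-\kappa^+)Y=X+Y-\xi,
\]
where $\xi:=(\kappa-\kappa^-)X+(\kappa^+-\kappa)Y\ge0$.
Adding the chord gives $x=X+D/(\rho-1)$ and $y=Y+D/(\rho-1)$.
Therefore $\beta(x+y)-D=\beta\xi\ge0$, which is part~2.

As $\kappa^-<\kappa^+$, the equation $\xi=0$ forces $X=0$ or $Y=0$.
In either case it can be achieved by an extreme choice of $\kappa$.
Then $(x,y)$ equals $\frac{Y}{\rho-1}(1,\rho)$ or $\frac{X}{\rho-1}(\rho,1)$, respectively.
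If moreover $x=0$, then $X=Y=D=0$ and all flows vanish.
\qed

\subsubsection{Proof of Theorem~\ref{thm:outer}:}
The cycle that follows the ring through the node $t$ of every triangle contains all nodes.
The remaining edges are the edges $uv$ and the chords.
They span nested or disjoint arcs of this cycle, so the network is outerplanar.
The entry and the exit of a reverser have degree $1$ within it, and every $\Tri$ and every RCN lies between two reversers.
Hence the maximum degree is $3$.
The tolerance is $\gamma$.
There are at most $n^3$ clauses and $N\ge n$, so all reactance limits have bit size polynomial in $N$.

Consider an ideal state of the ring.
Let $x_j$ be the flow into $\RCN_{\rho_j}$ and $D_j$ its drop.
By Lemma~\ref{lem:rcn}, the two reversers that follow it pass on its outflow unchanged.
So this outflow is $x_{j+1}$, and their total drop is $-(\beta_j+\beta_{j+1})x_{j+1}$.
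The drops around the ring add up to zero:
\[
\sum_{j=0}^n\bigl(D_j-\beta_j(x_j+x_{j+1})\bigr)=0.
\]
No term is positive, so all terms vanish.
Thus $x_{j+1}=\rho_j^{\sigma_j}x_j$ for some signs $\sigma_j$.
If $x_0=0$, all flows vanish.
Otherwise $\prod_j\rho_j^{\sigma_j}=1$, and $\Phi$ is solvable.

Conversely, let $\Phi$ be solvable, and take signs with $\prod_j\rho_j^{\sigma_j}=1$.
Set $x_0:=1$ and $x_{j+1}:=\rho_j^{\sigma_j}x_j$, and use the equality states of Lemma~\ref{lem:rcn}.
The flows close up around the ring and the drops add up to zero, so this is an ideal state.
Its flow is nonzero, so its value is positive.
Scaled to value $U$, it is feasible.

Finally, let $\Phi$ be unsolvable.
Fix a forward or backward mode for each edge, and maximize the value subject to the capacities of the probes only.
This LP is feasible and does not involve $U$.
A recession direction of positive value would be an ideal state with nonzero flow, and there is none.
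So the optimum is finite and has bit size at most $\varphi(N)$, for a polynomial $\varphi$ with integer coefficients that depends only on $\gamma$.
This holds for every choice of modes, so the MFF is at most $2^{\varphi(N)}$.
\qed

\end{document}
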